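\documentclass[aps,prx,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{An asymptotically exact solution of decentralized linear Gaussian control with multiplicative rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-horizon linear Gaussian control with multiplicative, exponentiated quadratic rewards, when several controllers share their observations with a delay of one step.
For additive rewards a linear policy is optimal.
We show that for multiplicative rewards linear policies can lose an unbounded factor, and we determine the optimum over all policies.
For every two-controller problem, a Riccati recursion and one concave log-determinant program per step give the optimal reward within a factor $128\sqrt m$ per step, where $m$ is the action dimension.
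The factor depends on no coefficient of the model, so the solution is exact per degree of freedom in high dimension.
It is approached by a linear feedback plus a vector quantizer.
The solution extends to any number of controllers whose unobserved subspaces are linearly independent, and a matrix inequality decides when a linear policy stays optimal for any number of copies of the system.
For unrestricted observation patterns, even the decay exponent of the optimal reward is undecidable.
\end{abstract}

\maketitle

\section{Introduction}

A Markov decision process with horizon $T$ generates states $s_t$ and actions $a_t$, and a policy is judged by the expectation of an accumulated reward.
In the linear Gaussian model, each step carries a nonnegative quadratic form $c_t(s_t,a_t)$, and the additive and multiplicative accumulations are
\begin{equation}
\mathcal R_+=-\sum_{t=1}^T c_t(s_t,a_t),\qquad
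\mathcal R_\cdot=\prod_{t=1}^T e^{-c_t(s_t,a_t)} .
\end{equation}
Yao and Sun~\cite{YS} maximize $\E\mathcal R_\cdot$ for one controller that sees the state, and obtain a linear policy that depends on the noise.
This is the risk-seeking case of Jacobson's problem~\cite{Jacobson}, which Whittle solved for noisy observations~\cite{Whittle}.
Since $\mathcal R_+$ is recovered by replacing $c_t$ with $\kappa c_t$ and letting $\kappa\to0$, Ref.~\cite{YS} proposes the multiplicative accumulation as a general framework.
We ask how far that framework can be solved.

The additive theory reaches well beyond one controller.
By Radner's theorem~\cite{Radner}, linear policies remain optimal when the action is divided among controllers with different observations.
The same holds over time if the observations are shared after one step~\cite{HoChu,KS}.
Speyer, Marcus, Krainak and Machell carried this theory over to exponential criteria~\cite{SMK,KSM,KMMS}, where convexity gives global optimality of affine policies for the risk-averse sign.
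Fan, Speyer and Jaensch~\cite{FSJ} derived affine controllers for delayed sharing and included the risk-seeking sign, which is not convex.
To our knowledge, the optimum over all policies for that sign has not been determined in general.
We show that it need not be affine, and obtain the following results.

First, each time step reduces to a problem with an observation $\xi$, of which controller $i$ sees a part $y_i$, and a quadratic form $q(\xi,a)$.
For two controllers, the logarithm of its optimal value equals
\begin{equation}
\label{intro}
\sup_{\text{Gaussian laws of }(\xi,a)}\Big\{h(\xi)-\E q(\xi,a)-\max_i I(\xi;a_i\,|\,y_i)\Big\}
\end{equation}
up to an error $\ln(128\sqrt m)$, where $m=\dim a$ (Theorem~\ref{main}).
Here $h$ is differential entropy and $I$ is mutual information.
Thus a controller can act on information that it does not have, and the team pays only for the largest such deficit.
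For $N$ controllers with linearly independent unobserved subspaces, the formula holds with error $\sqrt{m\ln N}+2\ln N$.

Second, the best linear policy attains Eq.~(\ref{intro}) if and only if an explicit matrix inequality holds (Theorem~\ref{linear}).
We solve an example in closed form on both sides of this threshold.

Third, without a restriction on the observation pattern, the decay exponent of the optimal reward as the penalties grow is undecidable (Theorem~\ref{undec}).

The failure of linearity differs from Witsenhausen's counterexample~\cite{Wits}, where one action serves as a signal to another controller.
Here it occurs in a single simultaneous move.
Our tools come instead from the theory of parallel repetition of games.
The upper bound is a change of measure of the kind used for no-signalling games~\cite{Hol,TW}.
The policy uses correlated sampling~\cite{KT,Hol}, which Raz~\cite{Raz} and Barak \emph{et al.}~\cite{Barak} used to beat product strategies.
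The new step that makes the two bounds meet is Lemma~\ref{gain}.
The undecidability is a reduction from a theorem of Yashfe~\cite{Yashfe}, through a Gaussian version of Riis's guessing games~\cite{Riis}.

Section~\ref{sec_one} introduces the one-step problem and its entropic bound.
Section~\ref{sec_sol} recalls the additive case and derives the multiplicative solution.
Section~\ref{sec_lin} compares linear and nonlinear policies, Sec.~\ref{sec_gen} treats general observation patterns, and Sec.~\ref{sec_con} concludes.

\section{An entropic approach to one-step decisions}
\label{sec_one}

Let $\xi\in\R^d$ and $a=(a_1,\dots,a_N)\in\R^m$, where the block $a_i$ belongs to controller $i$.
That controller is blind to a subspace $\mathcal K_i\subset\R^d$.
We write $y_i$ and $z_i$ for orthonormal coordinates of $\xi$ in $\mathcal K_i^\perp$ and $\mathcal K_i$.
A policy $\pi$ consists of Borel maps $a_i=\pi_i(y_i)$.
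A \emph{decentralized gain} is a matrix $K$ for which $a=K\xi$ is a policy.
For a positive definite quadratic form $q$ on $\R^{d+m}$, put
\begin{equation}
J(\pi)=\int e^{-q(\xi,\pi(\xi))}\,d\xi,\qquad V(q)=\sup_\pi J(\pi).
\end{equation}

Let $(\xi,a)$ now have a centered Gaussian law with any covariance $\Gamma\succ0$, regardless of the information constraints. Define
\begin{align}
S_i(\Gamma)&=h(\xi)-I(\xi;a_i|y_i)=h(y_i)+h(z_i|y_i,a_i)\nonumber\\
&=\tfrac d2\ln(2\pi e)+\tfrac12\ln|\Gamma_{y_i}|+\tfrac12\ln|\Gamma_{z_i|y_i,a_i}|,\label{S}\\
\Lambda(q)&=\sup_{\Gamma\succ0}\Big\{\min_iS_i(\Gamma)-\E_\Gamma q\Big\}.\label{Lambda}
\end{align}
Here $|\cdot|$ is the determinant and $\Gamma_{z_i|y_i,a_i}$ is the conditional covariance.
The latter is a Schur complement, hence matrix concave in $\Gamma$, while $\E_\Gamma q$ is linear.
So Eq.~(\ref{Lambda}) is a concave maximization.
Its value is finite because $S_i\le h(\xi)$.

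Let $q^{\oplus n}$ describe $n$ uncoupled copies, with controller $i$ seeing all copies of $y_i$. Then
\begin{equation}
\label{tensor}
\Lambda(q^{\oplus n})=n\Lambda(q).
\end{equation}
Product laws give ``$\ge$''.
Conversely, subadditivity of conditional entropy bounds each $S_i$ by its sum over the copies.
By concavity, that sum is at most $n$ times $S_i$ of the average covariance of a copy.

For every choice of the subspaces $\mathcal K_i$, we have
\begin{equation}
\label{upper}
\ln V(q)\le\Lambda(q).
\end{equation}
To prove it, fix a policy, give $\xi$ the density $e^{-q(\xi,\pi(\xi))}/J(\pi)$, and set $a=\pi(\xi)$.
All second moments are finite because $q$ is positive definite, and $\ln J(\pi)=h(\xi)-\E q$.
Let $\Gamma$ be the second moment matrix of $(\xi,a)$ plus $\varepsilon\mathbf 1$.
Let $\Theta(y_i,a_i)$ be the linear regression of $z_i$ on $(y_i,a_i)$ under the Gaussian law $\Gamma$.
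Since $a_i$ is a function of $y_i$,
\begin{equation}
h(\xi)=h(y_i)+h(z_i|y_i)\le h(y_i)+h\big(z_i-\Theta(y_i,a_i)\big)\le S_i(\Gamma).
\end{equation}
The last step uses that Gaussians maximize entropy under a bound on the second moment matrix.
This holds for all $i$, and $\E_\Gamma q\to\E q$ as $\varepsilon\to0$, which proves Eq.~(\ref{upper}).

We will match this bound when the \emph{blind subspaces are independent}, meaning that
\begin{equation}
\label{indep}
\mathcal K_1+\dots+\mathcal K_N\quad\text{is a direct sum.}
\end{equation}
For two controllers, this only says that $\xi$ is determined by $(y_1,y_2)$.
It holds automatically when $\xi$ is their pooled observation.
For more controllers, it holds if each measurement is missed by at most one of them.

\section{Additive and multiplicative rewards with several controllers}
\label{sec_sol}

\subsection{Linear transition with delayed sharing}

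The state evolves by
\begin{equation}
s_1=w_0,\qquad s_{t+1}=A_ts_t+B_ta_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_t),\quad\Sigma_t\succ0 .
\end{equation}
The pooled observation $\xi_t$ is either $s_t$ itself, or a linear function of $s_t$ plus nondegenerate centered Gaussian noise.
All noises are independent.
We assume $c_t\ge0$ and $c_t(0,a)>0$ for $a\ne0$.

Write $x_t=(\xi_t,a_t)$, with $a_t\in\R^m$.
Controller $i$ chooses its block of $a_t$ as a Borel function of the shared past $x_{<t}$ and of its own part $y_{t,i}$ of $\xi_t$.
Let $V^*$ be the supremum of $\E\mathcal R_\cdot$ over all such policies.

\subsection{Additive quadratic rewards}

For $\mathcal R_+$, backward induction leaves a one-step problem whose objective is concave in the policy.
Its stationarity equations have a linear solution, which is therefore globally optimal~\cite{Radner,KS}.
The backward induction survives for $\mathcal R_\cdot$, but $J(\pi)$ is not concave, so stationarity no longer settles the matter.

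\subsection{Multiplicative exponentiated quadratic rewards}

We first separate the time steps, in the manner of Refs.~\cite{Whittle,FSJ}.
Under any policy, the actions are functions of the observations.
Integrating out the unobserved states at fixed $x_1,\dots,x_T$ gives
\begin{equation}
\E\mathcal R_\cdot=C\int e^{-Q(x_1,\dots,x_T)}\,d\xi_1\cdots d\xi_T,
\end{equation}
where the constant $C$ and the quadratic form $Q$ do not depend on the policy.
The form $Q$ is positive definite.
Indeed, if the exponent before integration vanishes, then all noises vanish, and successively $s_1,a_1,s_2,\dots$ vanish.
Completing the square in $x_T$, then in $x_{T-1}$, and so on, gives
\begin{equation}
Q=\sum_{t=1}^Tq_t(x_t-\bar x_t),
\end{equation}
with $q_t$ positive definite and $\bar x_t=(\bar\xi_t,\bar a_t)$ linear in $x_{<t}$.

For a fixed past, the integral of the $t$-th factor over $\xi_t$ is at most $V(q_t)$, because all controllers know the shift $\bar x_t$.
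If $\pi_t$ is a one-step policy and
\begin{equation}
\label{shift}
a_t=\bar a_t+\pi_t(\xi_t-\bar\xi_t),
\end{equation}
then the integral equals the one-step value $J(\pi_t)$ for every past.
Integrating from $t=T$ down to $t=1$, we obtain
\begin{equation}
\label{product}
V^*=C\prod_{t=1}^TV(q_t).
\end{equation}
The same factorization holds within linear policies, since adding a constant to a one-step linear policy cannot increase $J$.

In the setting of Ref.~\cite{YS}, we have $\xi_t=s_t$ and $c_t=s^\intercal U_ts+a^\intercal W_ta$. Completing the squares then gives $C=\prod_t|2\pi\Sigma_{t-1}|^{-1/2}$ and
\begin{equation}
\label{qt}
q_t(s,a)=\tfrac12s^\intercal\Sigma_{t-1}^{-1}s+c_t(s,a)-(A_ts+B_ta)^\intercal\Omega_{t+1}(A_ts+B_ta).
\end{equation}
Here $\Omega_t\preceq0$ obeys the one-controller Riccati recursion, started from $\Omega_{T+1}=0$:
\begin{align}
\Phi_t&=A_t^\intercal\big[\Omega_{t+1}+\Omega_{t+1}B_t(W_t-B_t^\intercal\Omega_{t+1}B_t)^{-1}B_t^\intercal\Omega_{t+1}\big]A_t-U_t,\nonumber\\
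\Omega_t&=(\mathbf 1-2\Phi_t\Sigma_{t-1})^{-1}\Phi_t .
\end{align}

It remains to turn a Gaussian law into a one-step policy.
The next lemma says that, after subtracting a suitable linear policy, the actions of the whole team tell each controller no more about $\xi$ than its own action does.

\begin{lemma}
\label{gain}
Assume Eq.~(\ref{indep}). For every $\Gamma\succ0$ there is a decentralized gain $K$ such that $b=a-K\xi$ satisfies
\begin{equation}
h(z_i|y_i,b)=h(z_i|y_i,a_i)\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
Write $a=M\xi+e$, where $e\sim\mathcal N(0,\Xi)$ is independent of $\xi$ and $\Xi\succ0$.
Let $M_i$ be the $i$-th block row of $M$.
Define $T_i$ by $\E[e|e_i]=T_ie_i$; its $i$-th block is the identity.
By Eq.~(\ref{indep}), there is a single linear map $M':\R^d\to\R^m$ with
\begin{equation}
M'=T_iM_i\quad\text{on }\mathcal K_i,\qquad i=1,\dots,N.
\end{equation}
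The $i$-th block row of $K=M-M'$ vanishes on $\mathcal K_i$, so $K$ is decentralized.
We have $b=M'\xi+e$, and hence
\begin{equation}
b=T_ia_i+(M'-T_iM_i)\xi+(e-T_ie_i).
\end{equation}
The middle term is a function of $y_i$.
Also, $a_i=b_i+(K\xi)_i$ is a function of $(y_i,b)$.
Thus $(y_i,b)$ and $(y_i,a_i,e-T_ie_i)$ determine each other.
The vector $e-T_ie_i$ is independent of $(\xi,a_i)$, so it can be dropped from the conditioning.
\end{proof}

Choose $\Gamma$ within $\varepsilon$ of the supremum in Eq.~(\ref{Lambda}), and take $K$ from the lemma.
Let $\mu$ be the resulting law of $(\xi,b)$, and let $p_i(b|y_i)$ be its conditional densities.

Draw once a Poisson process of unit intensity, with points $(b,r,\tau)\in\R^m\times(0,\infty)^2$.
It is a codebook common to all controllers.
Among the points with $r\le p_i(b|y_i)$, controller $i$ selects the one with the smallest $\tau$.
Calling its first component $b^{(i)}$, the controller plays
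\begin{equation}
\label{policy}
a_i=(K\xi)_i+b^{(i)}_i .
\end{equation}
Almost every codebook defines a deterministic policy for almost every $\xi$.

Fix $\xi$.
Each region $\{(b,r):r\le p_i(b|y_i)\}$ has volume one, so their union has volume at most $N$.
The earliest point over the union is uniformly distributed on it.
If that point lies in the intersection, every controller selects it.
Averaging $J$ over the codebook and discarding disagreements gives
\begin{equation}
\label{sampling}
V(q)\ge\frac1N\int\min_iF_i\,d\xi\,db,\qquad F_i(\xi,b)=e^{-q(\xi,K\xi+b)}p_i(b|y_i).
\end{equation}

We can write $\ln p_i=-h(b|y_i)-(\chi_i-m)/2$, where $\chi_i$ is a quadratic form in $(\xi,b)$.
Under $\mu$ it is chi-squared with $m$ degrees of freedom.
Lemma~\ref{gain} gives
\begin{equation}
\label{match}
h(\xi,b)-h(b|y_i)=h(y_i)+h(z_i|y_i,b)=S_i(\Gamma).
\end{equation}
Jensen's inequality under $\mu$ therefore yields
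\begin{equation}
\ln\int\min_iF_i\ \ge\ h(\xi,b)+\E\min_i\ln F_i\ \ge\ \Lambda(q)-\varepsilon-\E\max_i\frac{\chi_i-m}2 .
\end{equation}
For $0<u<1$ we have $\ln\E e^{u(\chi_i-m)/2}=-\frac m2[u+\ln(1-u)]\le mu^2/[4(1-u)]$.
Bounding the largest exponential by the sum gives
\begin{equation}
\E\max_i\frac{\chi_i-m}2\le\inf_{0<u<1}\Big\{\frac{\ln N}u+\frac{mu}{4(1-u)}\Big\}=\ln N+\sqrt{m\ln N}.
\end{equation}
Letting $\varepsilon\to0$, we arrive at
\begin{equation}
\label{lowerN}
\ln V(q)\ge\Lambda(q)-\sqrt{m\ln N}-2\ln N .
\end{equation}

\subsection{Two controllers: a logarithmic error}

For $N=2$, the integral in Eq.~(\ref{sampling}) can be estimated more closely by the following lemma.

\begin{lemma}
\label{ball}
Let $\zeta$ be a standard Gaussian vector, $H$ a symmetric matrix, and $X=\zeta^\intercal H\zeta-\tr H$.
If $X$ has variance $\sigma^2$, then $\E e^{-|X|}\ge(7+59\sigma)^{-1}$.
\end{lemma}

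\begin{proof}
We may assume $\sigma^2=2\tr H^2>0$.
Let $(\zeta',X')$ be an independent copy and put $Y=\zeta^\intercal H\zeta'$.
Replacing $\zeta$ by $\zeta\cos\theta+\zeta'\sin\theta$ gives a variable with the law of $X$, namely
\begin{equation}
X_\theta=\tfrac12(X+X')+\rho\cos(2\theta-\theta_0),\qquad\rho^2=\tfrac14(X-X')^2+Y^2 .
\end{equation}
Here $\E\rho^2=\sigma^2$.
The function $\theta\mapsto X_\theta$ has a zero on the event $\mathcal E=\{Y^2>XX'\}$.

Diagonalizing $H$ gives $\E Y^2=\tr H^2$, $\E Y^4=3(\tr H^2)^2+6\tr H^4$ and $\E[Y^2XX']=4\tr H^4$.
So $Y^2-XX'$ has mean $\tr H^2$ and second moment at most $7(\tr H^2)^2$.
By Cauchy--Schwarz, $p=\Pr(\mathcal E)\ge1/7$.

The function $X_\theta$ is $\pi$-periodic and $2\rho$-Lipschitz.
On $\mathcal E$, the average of $e^{-|X_\theta|}$ over $\theta$ is therefore at least $(1-e^{-\pi\rho})/(\pi\rho)\ge(1+\pi\rho)^{-1}$.
Applying Cauchy--Schwarz twice more,
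\begin{equation}
\E e^{-|X|}\ge\E\frac{1_{\mathcal E}}{1+\pi\rho}\ge\frac{p^2}{p+\pi\sigma\sqrt p}\ge\frac1{7+7^{3/2}\pi\sigma}.
\end{equation}
Finally, $7^{3/2}\pi<59$.
\end{proof}

For a nondegenerate centered Gaussian law $\nu$ of $(\xi,b)$, set $\Psi_i(\nu)=h_\nu(\xi,b)+\E_\nu\ln F_i$.
We have $\E_\nu\ln p_i\le-h_\nu(b|y_i)$, and $a_i=(K\xi+b)_i$ is a function of $(y_i,b)$.
Hence $\Psi_i(\nu)\le h_\nu(y_i)+h_\nu(z_i|y_i,a_i)-\E_\nu q$.
Together with Eq.~(\ref{match}), this gives
\begin{equation}
\label{psi}
\min_i\Psi_i(\nu)\le\Lambda(q)\quad\text{for all }\nu,\qquad\min_i\Psi_i(\mu)\ge\Lambda(q)-\varepsilon .
\end{equation}

Choose $\lambda\in[0,1]$ to minimize $Z=\int F_1^\lambda F_2^{1-\lambda}$.
Let $\nu$ be the Gaussian law $F_1^\lambda F_2^{1-\lambda}/Z$, and put $L=\ln(F_1/F_2)$.
The derivative of $\ln Z$ in $\lambda$ is $\E_\nu L=\Psi_1(\nu)-\Psi_2(\nu)$.
It is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$.
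In all three cases,
\begin{equation}
\label{tilt}
\ln Z=\min_i\Psi_i(\nu)\le\Lambda(q),\qquad
\int\min(F_1,F_2)\ge Z\,\E_\nu e^{-|L-\E_\nu L|}.
\end{equation}
On the other hand, $\ln Z=\lambda\Psi_1(\mu)+(1-\lambda)\Psi_2(\mu)+D(\mu\|\nu)$, where $D$ is relative entropy.
By Eq.~(\ref{psi}), it follows that $\ln Z\ge\Lambda(q)-\varepsilon$ and $D(\mu\|\nu)\le\varepsilon$.

Use coordinates $\zeta$ in which $\mu$ is standard, and let $v_j$ be the covariance eigenvalues of $\nu$.
Since $D(\mu\|\nu)=\frac12\sum_j(v_j^{-1}-1+\ln v_j)$, all $v_j$ tend to one as $\varepsilon\to0$.
Moreover, $\chi_i=\zeta^\intercal\Pi_i\zeta$ for an orthogonal projection $\Pi_i$ of rank $m$, and $L$ equals $(\chi_2-\chi_1)/2$ plus a constant. Thus
\begin{equation}
\operatorname{Var}_\nu L\le\tfrac12(\max_jv_j)^2\tr(\Pi_2-\Pi_1)^2\le(1+o(1))\,m .
\end{equation}
Combining Lemma~\ref{ball} with Eqs.~(\ref{sampling}) and (\ref{tilt}), and using $m\ge2$, we get
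\begin{equation}
\label{lower2}
V(q)\ge\frac{e^{\Lambda(q)}}{2(7+59\sqrt m)}\ge\frac{e^{\Lambda(q)}}{128\sqrt m}.
\end{equation}

Equations (\ref{tensor}), (\ref{upper}), (\ref{product}), (\ref{lowerN}) and (\ref{lower2}) prove our main result.

\begin{theorem}
\label{main}
Suppose that the blind subspaces are independent at each step, as is always the case for two controllers.
Let $\Delta=\sqrt{m\ln N}+2\ln N$; for $N=2$ one may also take $\Delta=\ln(128\sqrt m)$.
Then $\Lambda(q_t)-\Delta\le\ln V(q_t)\le\Lambda(q_t)$ for each $t$, and
\begin{equation}
0\le\ln C+\sum_{t=1}^T\Lambda(q_t)-\ln V^*\le T\Delta .
\end{equation}
Policies of the form (\ref{shift}), (\ref{policy}) achieve this guarantee up to an arbitrarily small error.
The optimal reward $V_n^*$ for $n$ jointly controlled copies of the system satisfies
\begin{equation}
\lim_{n\to\infty}\frac1n\ln V_n^*=\ln C+\sum_{t=1}^T\Lambda(q_t).
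\end{equation}
\end{theorem}

As a check, take $N=1$ and $\mathcal K_1=0$.
Then $\Delta=0$ and $e^{\Lambda(q)}=\int e^{-\min_aq(\xi,a)}d\xi$, which is the solution of Refs.~\cite{Jacobson,YS}.
For two scalar controllers, the first choice of $\Delta$ gives $e^\Delta<13$.

\section{Linear and nonlinear optimal policies}
\label{sec_lin}

\subsection{A matrix inequality}

By Eq.~(\ref{product}), it suffices to consider one step.
For a decentralized gain $K$, expand
\begin{equation}
q(\xi,K\xi+b)=\tfrac12\xi^\intercal P\xi+\sum_ib_i^\intercal\gamma_i+\tfrac12b^\intercal Rb,
\end{equation}
where each $\gamma_i$ is linear in $\xi$.
Then $J(K)=|P/2\pi|^{-1/2}$.
A best gain exists because $P\succeq c(\mathbf 1+K^\intercal K)$ for some $c>0$ independent of $K$.
Fix one, let $\xi\sim\mathcal N(0,P^{-1})$, and put $G_i=\E\gamma_i\gamma_i^\intercal$.
Stationarity in $K$ gives $\E\gamma_iy_i^\intercal=0$, so $\gamma_i$ is independent of $y_i$.

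The relevant condition is that some probability vector $\lambda$ satisfies
\begin{equation}
\label{LMI}
R\succeq\operatorname{diag}(G_1/\lambda_1,\dots,G_N/\lambda_N).
\end{equation}
We allow $\lambda_i=0$ only if $G_i=0$, in which case the block is zero.

Suppose that Eq.~(\ref{LMI}) holds.
Write an arbitrary policy as $a=K\xi+b$ with $b_i=b_i(y_i)$.
H\"older's inequality gives
\begin{equation}
\label{holder}
\frac{J(\pi)}{J(K)}=\E e^{-\sum_ib_i^\intercal\gamma_i-b^\intercal Rb/2}
\le\prod_{\lambda_i>0}\Big[\E\exp\Big(-\frac{b_i^\intercal\gamma_i}{\lambda_i}-\frac{b_i^\intercal G_ib_i}{2\lambda_i^2}\Big)\Big]^{\lambda_i}=1,
\end{equation}
where each factor is evaluated by conditioning on $y_i$.
This argument applies unchanged to $n$ copies and does not use Eq.~(\ref{indep}).

Conversely, suppose that $\Lambda(q)=\ln J(K)$.
Take any $\Xi\succ0$, and let $e\sim\mathcal N(0,\Xi)$ be independent of $\xi$.
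Put $\alpha_i=(\tr G_i\Xi_{ii})^{1/2}$ and $\alpha=\sum_i\alpha_i$.
Test Eq.~(\ref{Lambda}) with $a=K\xi+b$, where
\begin{equation}
b_i=\delta e_i-\delta^2\frac{\alpha}{\alpha_i}\,\Xi_{ii}\gamma_i ,
\end{equation}
omitting the second term if $\alpha_i=0$.
From $\ln|\mathbf 1+X|\le\tr X$ for $X\succeq0$, we get $I(\xi;a_i|y_i)\le\delta^2\alpha^2/2$ for every $i$.
Also $\E\sum_ib_i^\intercal\gamma_i=-\delta^2\alpha^2$, and $h(\xi)-\frac12\E\xi^\intercal P\xi=\ln J(K)$. Hence
\begin{equation}
\Lambda(q)\ge\ln J(K)+\tfrac12\delta^2(\alpha^2-\tr R\Xi)-O(\delta^4).
\end{equation}
It follows that $\alpha^2\le\tr R\Xi$ for all $\Xi\succ0$, and by continuity for all $\Xi\succeq0$.

Now $\alpha^2=\inf_\lambda\sum_i\tr(G_i\Xi_{ii})/\lambda_i$.
This sum is convex in $\lambda$ and linear in $\Xi$.
The minimax theorem~\cite{Sion}, on the compact set $\{\Xi\succeq0,\ \tr\Xi=1\}$, shows that the largest eigenvalue of $\operatorname{diag}(G_i/\lambda_i)-R$ has infimum at most zero.
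The infimum is attained, because this eigenvalue diverges when $\lambda_i\to0$ with $G_i\ne0$.
So Eq.~(\ref{LMI}) holds.

Finally, Theorem~\ref{main} gives $n^{-1}\ln V(q^{\oplus n})\to\Lambda(q)$. We have thus proved the following.

\begin{theorem}
\label{linear}
Let the blind subspaces be independent, and let $K$ be a best decentralized gain. The following are equivalent:
\begin{enumerate}
\item[(i)] For every $n$, applying $K$ to each of $n$ copies is optimal among all policies.
\item[(ii)] $\Lambda(q)=\ln J(K)$.
\item[(iii)] Equation~(\ref{LMI}) holds for some $\lambda$.
\end{enumerate}
If they fail, $V(q^{\oplus n})/J(K)^n$ grows exponentially in $n$.
The implication from (iii) to (i) holds for arbitrary blind subspaces.
\end{theorem}

\subsection{The additive limit: $\kappa\to0$}

Replace $(U_t,W_t)$ by $(\kappa U_t,\kappa W_t)$ in Eq.~(\ref{qt}), and drop the time index.
Then $q=\frac12s^\intercal\Sigma^{-1}s+g(s,a)$, with $\kappa a^\intercal Wa\le g\le O(\kappa)(\|s\|^2+\|a\|^2)$.
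Every gain has $|\Sigma P|\ge1+c\kappa\|K\|^2$ for a constant $c>0$, while $K=0$ has $|\Sigma P|=1+O(\kappa)$.
So the best gain stays bounded, and $G_i=O(\kappa^2)$.
Since $R\succeq2\kappa W$, Eq.~(\ref{LMI}) holds with $\lambda_i=1/N$ for small $\kappa$.

Radner's conclusion therefore holds exactly on an interval $0<\kappa\le\kappa_0$, for every observation pattern.
The next example shows that it can fail beyond that interval.

\subsection{A rendezvous problem in closed form}

Two controllers stand at positions $x,y\in\R$, with joint density
\begin{equation}
Z_\eta^{-1}\exp\big[-\tfrac12(x-y)^2-\tfrac\eta2(x^2+y^2)\big],\qquad Z_\eta=\frac{2\pi}{\sqrt{\eta(2+\eta)}} .
\end{equation}
Each sees only its own position.
They move by $u$ and $v$, and receive the reward
\begin{equation}
\exp\Big\{-\frac\kappa2\big[(x+u-y-v)^2+\omega(u^2+v^2)\big]\Big\},\qquad\kappa,\omega>0 .
\end{equation}
Let $-q$ be the sum of the two exponents.
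By Theorem~\ref{main}, the optimal reward per copy is $\lim_n(V_n^*)^{1/n}=e^{\Lambda(q)}/Z_\eta$.
We compute its limit as $\eta\to0$.

Put $D=x-y$ and $u_\pm=(v\pm u)/2$.
Then $q=\tilde q+\frac\eta2(x^2+y^2)$, where
\begin{equation}
2\tilde q=(1+\kappa)(D-\beta_0u_-)^2+2(\beta_0+\kappa\omega)u_-^2+2\kappa\omega u_+^2,\qquad\beta_0=\frac{2\kappa}{1+\kappa}.
\end{equation}
Let $\tilde\Lambda$ be the supremum of $\frac12[h(D|u)+h(D|v)]-\E\tilde q$ over nondegenerate centered Gaussian laws of $(D,u,v)$.
By concavity and the symmetry $u_+\to-u_+$, we may take $u_+$ independent of $(D,u_-)$.
The two entropies are then equal.

We have $S_1\le h(x)+h(D|u)$ and $h(x)-\eta\E x^2\le\frac12\ln(\pi/\eta)$, and likewise for the second controller.
Averaging gives $\Lambda(q)\le\tilde\Lambda+\frac12\ln(\pi/\eta)$.
For the reverse bound, take $(x+y)/2$ independent of $(D,u,v)$, with variance $1/(2\eta)$.
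Then $h(D|x,u)\to h(D|u)$ and $h(D|y,v)\to h(D|v)$, so the bound is attained up to $o(1)$.
Hence $e^{\Lambda(q)}/Z_\eta\to e^{\tilde\Lambda}/\sqrt{2\pi}$.

Optimizing the overall scale of the covariance shows that $e^{2\tilde\Lambda}/2\pi$ is the supremum of
\begin{equation}
\operatorname{Var}(D|u)=\min_\beta\E\big[(D-\beta u_-)^2+\beta^2u_+^2\big]
\end{equation}
subject to $\E\,2\tilde q=1$.
The expectation is linear in the covariance and convex in $\beta$.
The minimax theorem and Cauchy--Schwarz give
\begin{equation}
\frac{e^{2\tilde\Lambda}}{2\pi}=\min_\beta\max\Big\{\frac1{1+\kappa}+\frac{(\beta-\beta_0)^2}{2(\beta_0+\kappa\omega)},\ \frac{\beta^2}{2\kappa\omega}\Big\}.
\end{equation}
If $\omega\ge\beta_0$, the minimum is at $\beta=\beta_0$.
Otherwise it is at the crossing point in $(0,\beta_0)$, where $\beta^2+2\kappa\omega\beta=\kappa\omega(2+\omega)$.
Therefore
\begin{equation}
\label{closed}
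\lim_{\eta\to0}\lim_{n\to\infty}(V_n^*)^{1/n}=
\begin{cases}
(1+\kappa)^{-1/2},&\omega\ge2\kappa/(1+\kappa),\\
\sqrt{1+\omega(1+\kappa)/2}-\sqrt{\kappa\omega/2},&\omega<2\kappa/(1+\kappa).
\end{cases}
\end{equation}

Linear policies reach only the first line, even if they couple the copies.
To see this, note that $\exp(-\frac12\|x-y\|^2-\frac\kappa2\|x'-y'\|^2)$ is a positive definite kernel between $(x,x')$ and $(y,y')$.
Applying Cauchy--Schwarz with $x'=x+u$ and $y'=y+v$ gives $J(f,g)^2\le J(f,f)J(g,g)$ for any rules $u=f(x)$, $v=g(y)$.
We may thus assume that both controllers use the same $n\times n$ gain $K$.

The vectors $x+y$ and $x-y$ are independent, and $\|u\|^2+\|v\|^2\ge\frac12\|K(x+y)\|^2$.
So the expected reward is at most
\begin{equation}
\Big|\mathbf 1+\frac{\kappa\omega}\eta K^\intercal K\Big|^{-1/2}\,
\Big|\mathbf 1+\frac{\kappa}{1+\eta/2}(\mathbf 1+K)^\intercal(\mathbf 1+K)\Big|^{-1/2}.
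\end{equation}
Suppose that exactly $j$ singular values of $K$ exceed $\eta^{1/4}$.
The first determinant is then at least $(1+\kappa\omega/\sqrt\eta)^j$.
Also, $\mathbf 1+K$ has $n-j$ singular values that are at least $1-\eta^{1/4}$.
The reward is therefore at most $(1+\kappa-o(1))^{-n/2}$ as $\eta\to0$, with $o(1)$ independent of $n$ and $K$.

Now take $\omega=\kappa^{-2}$ with $\kappa$ large, and then $\eta$ small.
The optimal reward per copy is arbitrarily close to one, while that of every affine policy is arbitrarily close to zero.
Since $e^\Delta<13$, the ratio is unbounded already for a single copy with scalar observations and actions.

\section{Multiplicative scheme with general observations}
\label{sec_gen}

We finally show that some restriction on the observation pattern is unavoidable.
Consider the following question.
The input consists of coordinate subspaces $\mathcal K_i$, rational quadratic forms $q\succ0$ and $q'\succeq0$, and an integer $k$.
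We ask whether
\begin{equation}
\label{question}
V(q+\kappa q')=\kappa^{-k/2+o(1)}\qquad\text{as }\kappa\to\infty .
\end{equation}

\subsection{Independent blind subspaces}

Under $\Gamma\to t\Gamma$, each $S_i$ increases by $\frac d2\ln t$.
Optimizing $t$ in Eq.~(\ref{Lambda}) gives
\begin{equation}
f(\kappa):=\frac{e^{2\Lambda(q+\kappa q')}}{(2\pi)^d}
=\sup\Big\{\min_i|\Gamma_{y_i}|\,|\Gamma_{z_i|y_i,a_i}|:\ \Gamma\succ0,\ \E_\Gamma(q+\kappa q')=\tfrac d2\Big\}.
\end{equation}
This is a positive semialgebraic function, so it is asymptotic to a constant times a power of $\kappa$~\cite{BCR}.
By Theorem~\ref{main}, Eq.~(\ref{question}) holds if and only if some $c>0$ satisfies $c^{-1}\le\kappa^kf(\kappa)\le c$ for all $\kappa\ge c$.
That is a first-order sentence over the reals, which Tarski's algorithm decides.

\subsection{Arbitrary blind subspaces}

A matroid on $[d]=\{1,\dots,d\}$ with rank function $\rho$ is \emph{almost entropic} if $\rho$ is a limit of Shannon entropy functions $S\mapsto H(Z_S)$ of finitely valued random variables $Z_1,\dots,Z_d$.
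Such limits form a closed convex cone~\cite{Yeung}, so the base of the logarithm does not matter.
Yashfe proved that no algorithm decides whether a given finite matroid is almost entropic (Theorem~1 of Ref.~\cite{Yashfe}, in the equivalent form stated after it).

Given a matroid of rank $r$, introduce one scalar controller for each pair $(S,j)$ with $j\notin S$ and $\rho(S\cup\{j\})=\rho(S)$.
Let $N$ be the number of pairs.
Controller $(S,j)$ sees $\xi_S$, and we set
\begin{equation}
q=\|\xi\|^2+\|a\|^2,\qquad q'=\sum_{(S,j)}(a_{S,j}-\xi_j)^2,\qquad k=d-r .
\end{equation}
Write $\delta=\kappa^{-1/2}$ and $V=V(q+\kappa q')$.
Fix a basis $B$, and keep in the exponent only $\|\xi_B\|^2$ and the terms $(B,j)$ of $\kappa q'$.
Integrating first over the coordinates outside $B$ shows that always $V=O(\delta^{d-r})$.

Suppose that $V\ge\delta^{d-r+o(1)}$, and put $\ell=\ln(1/\delta)$.
Take a policy with $J\ge V/2$.
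Let $\mathcal A$ be the set where $\|\xi\|\le\ell$ and all $|a_{S,j}-\xi_j|\le\ell\delta$.
Outside $\mathcal A$, the integrand is at most $e^{-\ell^2/2-\|\xi\|^2/2}$, which contributes less than any power of $\delta$.
So $\mathcal A$ has volume at least $\delta^{d-r+o(1)}$.
By averaging, some translate of $\delta\mathbb Z^d$ has at least $\delta^{-r+o(1)}$ points in $\mathcal A$.
For $Z$ uniform on these points,
\begin{equation}
H(Z)\ge(r-o(1))\ell,\qquad H(Z_j)\le(1+o(1))\ell,\qquad H(Z_j|Z_S)\le\ln(2\ell+1),
\end{equation}
where the last bound holds for every controller $(S,j)$.

Given $E\subset[d]$, choose a maximal independent set $S\subset E$ and a basis $B\supset S$.
The last bound gives $H(Z_E)=H(Z_S)+o(\ell)$ and $H(Z_B)=H(Z)-o(\ell)$.
Subadditivity gives
\begin{equation}
H(Z_B)-(r-|S|+o(1))\ell\le H(Z_S)\le(|S|+o(1))\ell .
\end{equation}
Thus $H(Z_E)/\ell\to|S|=\rho(E)$, and the matroid is almost entropic.

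Conversely, let the matroid be almost entropic, and fix $\varepsilon>0$.
Choose $Z$ with rational probabilities whose joint entropies are all within $\varepsilon$ of $\rho$.
For $n$ a multiple of the common denominator, let $\mathcal T$ be the set of sequences of length $n$ whose empirical law is that of $Z$.
Write an element of $\mathcal T$ as $(z_1,\dots,z_d)$, each $z_j$ being a sequence.
The standard counts of types~\cite{CK} give three facts:
\begin{itemize}
\item $|\mathcal T|\ge e^{n(r-\varepsilon)-o(n)}$;
\item each $z_j$ takes at most $M=\lceil e^{n(1+\varepsilon)}\rceil$ values;
\item for a controller $(S,j)$, each $z_S$ is compatible with at most $e^{nH(Z_j|Z_S)}\le e^{2n\varepsilon}$ values of $z_j$.
\end{itemize}
Number the compatible values for each controller and each $z_S$.
By pigeonhole, all $N$ numbers are constant on some $\mathcal T'\subset\mathcal T$ with $|\mathcal T'|\ge e^{-2Nn\varepsilon}|\mathcal T|$.
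On $\mathcal T'$, each $z_S$ determines the corresponding $z_j$.

Identify the values of each $z_j$ with distinct intervals among $M$ equal parts of $[0,1]$.
Controller $(S,j)$ reads the intervals containing $\xi_S$.
It outputs the midpoint of the interval that they determine through $\mathcal T'$, or zero if there is none.
If $M\ge1/\delta$, then $q+\kappa q'\le d+2N$ on the cubes indexed by $\mathcal T'$.
The smallest admissible $n$ with $M\ge1/\delta$ has $M=O(1/\delta)$, and gives
\begin{equation}
V\ge e^{-d-2N}|\mathcal T'|M^{-d}\ge\delta^{\,d-[r-(2N+1)\varepsilon]/(1+\varepsilon)+o(1)} .
\end{equation}
Since $\varepsilon$ is arbitrary, Eq.~(\ref{question}) holds.
So it holds exactly when the matroid is almost entropic, and we have proved the following.

\begin{theorem}
\label{undec}
Whether Eq.~(\ref{question}) holds is decidable for independent blind subspaces.
It is undecidable for arbitrary coordinate subspaces, even with one time step and scalar actions.
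\end{theorem}

In particular, no algorithm can supply, for every observation pattern, a semialgebraic formula that approximates $V(q+\kappa q')$ within a factor independent of $\kappa$.
With additive rewards, the same one-step problems are solved by a finite system of linear equations~\cite{Radner}.

\section{Conclusion}
\label{sec_con}

The multiplicative framework has three levels of solvability.
One controller needs only a Riccati recursion.
Two controllers with one-step delayed sharing, or any number with independent blind subspaces, also need one concave program per step.
The result is exact per degree of freedom in high dimension, and accurate to a universal factor in every fixed dimension.
For arbitrary observation patterns, the decay exponent of the value is undecidable.

The last result uses an unbounded number of controllers.
We have not determined the optimum for three controllers with general observations, or for two controllers with a longer delay.

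\end{document}
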